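# Existence and Normalization of Equilibrium Points for Concave Games with Restricted Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave n-person games are considered in which the players share linear constraints with given coefficients, and the multipliers of these constraints are restricted to a polyhedral cone. The restriction is called admissible if it leaves an equilibrium point for all payoffs, all individual strategy polytopes and all strictly feasible right hand sides. A necessary and sufficient condition for admissibility is given. It is proved that an admissible restriction always leaves a point which is normalized in Rosen's sense, provided the limiting weights zero and infinity are allowed. If an admissible restriction assigns each player a fixed share of each constraint, then every point which it leaves is of this kind. Rosen's shares are shown to be the only admissible ones when each player's coefficient vectors are pairwise independent. For three or more players they are also the only rule which computes the shares of a constraint from its coefficients and is always admissible. Finally, for scalar strategies and two-sided constraints, admissibility is characterized by the signs of minors, and deciding it is shown to be coNP-complete.

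## 1. Introduction.

A concave game with coupled constraints usually has a continuum of equilibrium points, since each player $i$ has his own multiplier $u_{ij}$ for each constraint $j$. Rosen [15] imposed the restriction $u_{ij}=v_j/r_i$, with given positive weights $r_i$, and proved that such a normalized equilibrium point always exists. This has become the usual way to select an equilibrium [10], although its fairness has been questioned [7].

Rosen's restriction divides the burden of every constraint in the same proportions, and nothing in the definition of an equilibrium suggests that this should be so. Schiro, Pang and Shanbhag [16] allow the proportions to depend on the constraint, and Fukushima [5] places more general restrictions on the multipliers; see also [13]. Separate shares for each constraint have recently been used in dynamic games [14] and in multi-agent learning [2]. These papers are chiefly concerned with describing and computing such points, or with their local behavior.

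The question considered here is which restrictions share with Rosen's the property that an equilibrium point always exists. This question appears to be new. The answer is that the requirement of existence by itself leads back to normalization.

In Section 2 we fix the coefficients of the linear coupled constraints, and restrict the multipliers to an arbitrary polyhedral cone. The payoffs, the right hand sides and the individual strategy polytopes are allowed to vary. Theorem 1 gives a necessary and sufficient condition for existence in all these games. It also shows that when the condition holds, one of the surviving equilibrium points is normalized in a wide sense, in which the weights depend on the game and may be zero or infinite.

Fixed shares are considered in Section 3. Theorem 2 shows that existence fails exactly when some joint move relaxes the priced constraints but reduces no player's charges. If there is no such move, every equilibrium point with the given shares is normalized in the wide sense. Neither Theorem 1 nor Theorem 2 requires any assumption on the coefficients. Theorem 3 extends the criterion to nonlinear constraints, except for a borderline case.

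Section 4 gives three situations in which Rosen's constant positive weights are forced. Theorems 4 and 5 treat fixed shares and bounds on the shares, under independence assumptions on each player's coefficients. Theorem 6 treats any rule, continuous or not, which computes the shares of a constraint from its coefficients, when there are at least three players.

Section 5 concerns scalar strategies, where other shares can be admissible. They are determined for two constraints in Theorem 7 and for two-sided constraints in Theorem 8. Theorem 9 shows that in the latter case they are hard to recognize and may form a very complicated set.

The closest result in spirit is that of Gopalakrishnan, Marden and Wierman [6], who showed that existence of pure equilibria in cost sharing games forces generalized weighted Shapley values. Tang, Wang, Low and Chiang [17] proved existence for networks whose users respond differently to the link prices. In their setting the obstruction found here cannot occur. The minimality argument in Theorem 2 is of the kind used for completely-Q matrices [3]. Sign conditions like that of Theorem 8 occur in the theory of generalized polynomial maps [12].

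## 2. Formulation and Existence of Restricted Equilibrium Point.

There are $n\ge2$ players, with strategies $x_i\in E^{m_i}$, and $x=(x_1,\dots,x_n)\in E^m$. A prime denotes transposition, $e$ is a vector of ones, and vector inequalities hold componentwise. The coupled constraints are

$$h_j(x)=b_j-a_j'x=b_j-\sum_{i=1}^n a_{ij}'x_i\ge0,\qquad j=1,\dots,k. \tag{2.1}$$

We let $A$ be the $m\times k$ matrix with columns $a_j$, and $A_i$ the $m_i\times k$ block with columns $a_{ij}$.

A *game over $A$* consists of the following data:

- nonempty convex polytopes $X_i\subset E^{m_i}$, not necessarily of full dimension, with product $X$;
- a vector $b$ such that $h(\bar x)>0$ for some $\bar x\in X$;
- payoffs $\varphi_i(x)$, concave in $x_i$, whose gradients $g_i(x)=\nabla_i\varphi_i(x)$ are continuous on $X$.

We put $g=(g_1,\dots,g_n)$, $R=\{x\in X\mid h(x)\ge0\}$ and $J(x)=\{j\mid h_j(x)=0\}$. The outward normal cone of $X_i$ at $x_i$ is $N_i(x_i)$, and $N(x)$ is the product of these cones.

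By the Kuhn-Tucker conditions, $x\in R$ is an equilibrium point if and only if there are vectors $u_i\ge0$ in $E^k$ such that

$$g_i(x)-A_iu_i\in N_i(x_i),\qquad \operatorname{supp}u_i\subset J(x),\qquad i=1,\dots,n. \tag{2.2}$$

We call $A_iu_i$ the charge to player $i$. Let $U$ be a polyhedral convex cone of nonnegative $n\times k$ matrices $u=(u_{ij})$. A point $x\in R$ is a *$U$-equilibrium* if (2.2) holds for some $u\in U$.

**Definition**

The cone $U$ is *admissible* for $A$ if every game over $A$ has a $U$-equilibrium.

A point $x\in R$ will be called *normalized in the wide sense* if either $g(x)\in N(x)$, or there are $v\ge0$ with $e'v=1$ and numbers $\theta_i\in[0,1]$ such that

$$\theta_ig_i(x)-(1-\theta_i)A_iv\in N_i(x_i),\qquad \operatorname{supp}v\subset J(x),\qquad i=1,\dots,n. \tag{2.3}$$

In the first case $x$ is a normalized equilibrium point for all weights. In the second, if $0<\theta_i<1$ for all $i$, it is a normalized equilibrium point with weights $r_i=\theta_i/(1-\theta_i)$.

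The value $\theta_i=1$ can occur only for a player who is not restrained by the coupled constraints. The value $\theta_i=0$ can occur only for a player who is at a cheapest point of $X_i$ at the prices $v$, as in Debreu's quasi-equilibrium [4]. To see the strength of the definition, suppose that each $x_i$ is interior and each $A_i$ has rank $k$. An equilibrium point is then normalized in the wide sense only if its multiplier matrix has rank at most one.

We will use the following form of a standard truncation argument.

**Lemma**

*Let $X$ be nonempty, compact and convex, and let $h:X\to E^k$ and $w,d_1,\dots,d_k:X\to E^m$ be continuous. Then there are $x\in X$ and $v\ge0$ for which one of the following holds:*

*(i) $h(x)\ge0$, $v'h(x)=0$ and $w(x)-\sum_jv_jd_j(x)\in N(x)$;*

*(ii) $v\ne0$, $h_j(x)\le0$ for $j\in\operatorname{supp}v$, and $-\sum_jv_jd_j(x)\in N(x)$.*

Proof:

A continuous vector field on a compact convex set lies in the normal cone at some point [8]. We apply this to the field $(w-\sum_jv_jd_j,\,-h)$ on $X\times[0,M]^k$. At the resulting point, $v_j>0$ implies $h_j\le0$, and $v_j<M$ implies $h_j\ge0$. If for some $M$ every $v_j<M$, we have (i). Otherwise we divide by $M$ and let $M\to\infty$. Any limit point of $(x,v/M)$ satisfies (ii). ∎

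**Theorem 1**

*For any matrix $A$ and any polyhedral cone $U$ the following are equivalent.*

*(a) $U$ is admissible for $A$.*

*(b) Every game over $A$ in which each $\varphi_i$ is a linear function of $x_i$ alone has a $U$-equilibrium.*

*(c) Whenever $z\ne0$ and $v\ge0$ satisfy $z_i'A_iv>0$ for every $i$ with $z_i\ne0$, there is a $u\in U$, whose columns vanish outside $\operatorname{supp}v$, such that $z_i'A_iu_i>0$ for these same $i$.*

*(d) Every game over $A$ has a $U$-equilibrium which is normalized in the wide sense.*

Proof:

Clearly (d) implies (a), and (a) implies (b). To show that (b) implies (c), let $z$ and $v$ be given and consider the game

$$X_i=\{t_iz_i\mid0\le t_i\le1\},\qquad \varphi_i=z_i'x_i,\qquad b_j=\epsilon>0\ \text{ for } j\in\operatorname{supp}v. \tag{2.4}$$

The other $b_j$ are taken so large that their constraints hold strictly throughout $X$. We may take $\bar x=0$. On $R$ we have

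$$\sum_{i:\,z_i\ne0}t_i\,z_i'A_iv\le\epsilon\,e'v, \tag{2.5}$$

so for small $\epsilon$ each of these $t_i$ is less than one. Then $z_i$ is a feasible direction for $X_i$. Multiplying (2.2) by $z_i'$ at a $U$-equilibrium gives $z_i'A_iu_i\ge\|z_i\|^2$, which proves (c).

Now assume (c), and consider any game over $A$. For $x\in R$ let

$$K(x)=\{(A_1u_1,\dots,A_nu_n)\mid u\in U,\ u_{ij}=0\text{ for }j\notin J(x)\}+N(x).$$

This cone is polyhedral and therefore closed, and $x$ is a $U$-equilibrium exactly when $g(x)\in K(x)$. Since $X$ is a polytope, $K(y)\subset K(x)$ for all $y\in R$ near $x$.

The set $Z$ of points of $R$ which are normalized in the wide sense is compact. Suppose that it contains no $U$-equilibrium. For each $x\in Z$ there is then a vector in the polar cone of $K(x)$ whose product with $g(x)$ is positive. The same vector has both properties at all nearby points of $R$. We combine finitely many such vectors by nonnegative continuous functions with small supports. This gives a continuous map $z:X\to E^m$ and an $\eta>0$ such that

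$$z(x)'c\le0\quad\text{for }x\in R,\ c\in K(x);\qquad z(x)'g(x)\ge2\eta\quad\text{for }x\in Z. \tag{2.6}$$

We will find a point at which $z(x)$ violates (c). For $\epsilon>0$ consider the perturbed conditions

$$r_ig_i(x)-A_iv+\epsilon(e'v)z_i(x)\in N_i(x_i),\qquad i=1,\dots,n, \tag{2.7}$$

where $x\in R$, $v\ge0$ and $\operatorname{supp}v\subset J(x)$.

We first show that for all sufficiently small $\epsilon$, every solution with any $r>0$ satisfies $z(x)'g(x)\ge\eta$. If not, there is a sequence of solutions with $\epsilon\to0$ and $z'g<\eta$. None of them has $v=0$, for then $g(x)\in N(x)$ and $x\in Z$. We divide the $i$th condition by $r_i+e'v$, and pass to a subsequence along which $x$, $v/e'v$ and $\theta_i=r_i/(r_i+e'v)$ converge. The limit satisfies (2.3) and $z'g\le\eta$, contrary to (2.6).

Let $\beta=\min_jh_j(\bar x)>0$. We fix $\epsilon$ so small that the preceding conclusion holds, and also $\epsilon|z(x)'(x-\bar x)|\le\beta/2$ on $X$. With $d_j(x)=a_j-\epsilon z(x)$ we then have

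$$d_j(x)'(x-\bar x)\ge\beta/2\qquad\text{if }x\in X,\ h_j(x)\le0. \tag{2.8}$$

Every vector in $N(x)$ has a nonnegative product with $x-\bar x$, so (2.8) excludes alternative (ii) of the Lemma.

Put $\pi_i(x)=\max\{0,z_i(x)'g_i(x)\}$, and apply the Lemma with $w_i=(\pi_i+\delta)g_i$, where $0<\delta\le1$. We obtain a solution of (2.7) with $r_i=\pi_i(x)+\delta>0$, so that $z'g\ge\eta$. By (2.8) it satisfies $(\beta/2)e'v\le w(x)'(x-\bar x)$, so $v$ is bounded independently of $\delta$. Letting $\delta\to0$ along a subsequence gives a solution of (2.7) with $r_i=\pi_i(x)$ and $z(x)'g(x)\ge\eta$.

At this solution we multiply (2.7) by $z_i(x)'$. By (2.6), $z_i(x)$ has a nonpositive product with every vector of $N_i(x_i)$. Therefore

$$z_i'A_iv\ge\pi_i^2+\epsilon(e'v)\|z_i\|^2,\qquad i=1,\dots,n. \tag{2.9}$$

Since $z'g>0$, some $\pi_i$ is positive, and hence $z\ne0$ and $v\ne0$. It now follows from (2.9) that $z_i'A_iv>0$ whenever $z_i\ne0$. Condition (c) then supplies a vector $c\in K(x)$ with $z'c>0$. This contradicts (2.6) and proves (d). ∎

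Stronger concavity does not rescue an inadmissible cone. Since the graph of $K$ is closed, a linear game without a $U$-equilibrium still has none after $\delta\|x_i\|^2$ is subtracted from each $\varphi_i$, for small $\delta>0$. The new game is diagonally strictly concave, in the sense of [15], for all positive weights.

An admissible cone need not contain the cone of any fixed weights. For example, let $\ell_1,\dots,\ell_n$ be positive vectors, not all proportional, and require that $\ell_i'u_i$ be the same for all players. Then (c) holds with $u_i=v/\ell_i'v$, but the weights $\ell_i'v$ change their proportions with $v$.

## 3. Normalization of Equilibrium Points with Fixed Shares.

We now let $S=(s_{ij})$ be a positive $n\times k$ matrix of shares, and require that

$$u_{ij}=s_{ij}p_j\qquad\text{for some price vector }p\ge0. \tag{3.1}$$

Thus $u_i=S_ip$, where $S_i=\operatorname{diag}(s_{i1},\dots,s_{ik})$. We will speak of $S$-equilibria and of admissible $S$. Rosen's normalization is the case in which $S$ has rank one.

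A simple example shows that existence can fail. Let two players choose $x_i\in[0,2]$, with $\varphi_i=x_i$ and

$$2x_1-x_2\le1,\qquad 2x_2-x_1\le1,\qquad S=\begin{pmatrix}1&3\\3&1\end{pmatrix}. \tag{3.2}$$

The constraints imply $x_i\le1$, so (2.2) requires each charge to be at least one. But the charges are $2p_1-3p_2$ and $2p_2-3p_1$, whose sum is never positive. The obstruction in this example turns out to be the only one.

**Definition**

A *blocked trade* is a pair $(y,p)$, with $y\in E^m$, $p\ge0$ and $p\ne0$, such that

$$a_j'y<0\quad\text{for }j\in\operatorname{supp}p,\qquad y_i'A_iS_ip\ge0\quad\text{for all }i. \tag{3.3}$$

It is *strictly blocked* if $y_i'A_iS_ip>0$ whenever $y_i\ne0$.

The joint move $y$ relaxes every constraint which carries a price, and yet no player saves anything by his part of it.

We will use Ville's theorem of the alternative. It states that for any matrix $B$, either $Bv<0$ for some $v\ge0$, or $B't\ge0$ for some nonzero $t\ge0$.

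**Theorem 2**

*For any $A$ and any positive $S$ the following are equivalent.*

*(a) $S$ is admissible for $A$.*

*(b) There is no blocked trade.*

*(c) For every nonzero $p\ge0$ there are a nonzero $v\ge0$, with $\operatorname{supp}v\subset\operatorname{supp}p$, and numbers $r_i\ge0$ such that*

$$r_iA_iS_ip=A_iv,\qquad i=1,\dots,n. \tag{3.4}$$

*When these conditions hold, every $S$-equilibrium of every game over $A$ is normalized in the wide sense, with finite weights.*

Proof:

We first show that (b) and (c) are equivalent. If (3.3) and (3.4) both hold, then

$$0\le\sum_ir_iy_i'A_iS_ip=y'Av<0,$$

so (c) implies (b). If (c) fails for some $p$, then the convex hull of the $a_j$, $j\in\operatorname{supp}p$, is disjoint from the polyhedral cone of vectors $(r_1A_1S_1p,\dots,r_nA_nS_np)$, $r\ge0$. A strictly separating vector $y$ satisfies (3.3).

Next assume (b). We apply the Lemma with $w=g$ and $d_j=(s_{1j}a_{1j},\dots,s_{nj}a_{nj})$. If alternative (ii) held, then $(\bar x-x,v)$ would be a blocked trade. Therefore (i) holds, and $x$ is an $S$-equilibrium. This proves (a).

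Now suppose that there is a blocked trade. We choose one for which $|I|+|J|$ is least, where $I=\{i\mid y_i\ne0\}$ and $J=\operatorname{supp}p$. Both sets are nonempty. Define the $I\times J$ matrices

$$B=(y_i'a_{ij}),\qquad C=(s_{ij}y_i'a_{ij}),$$

so that $B'e<0$ and $Cp\ge0$. We claim that

$$Bv<0\ \text{ for some }v\ge0,\qquad Cq<0\ \text{ for no }q\ge0. \tag{3.5}$$

If the first statement fails, there is a nonzero $t\ge0$ with $B't\ge0$. Let $\lambda>0$ be the largest number with $e-\lambda t\ge0$. Then $B'(e-\lambda t)<0$, so replacing each $y_i$ by $(1-\lambda t_i)y_i$ gives a blocked trade with smaller $I$.

If the second statement fails, then $q\neq0$, and we let $\lambda>0$ be the largest number with $p-\lambda q\ge0$. Then $C(p-\lambda q)>0$. Hence $p-\lambda q\ne0$, and we have a blocked trade with smaller $J$. This proves (3.5).

By (3.5), the vectors $z=-y$ and $v$ violate condition (c) of Theorem 1. Thus (a) implies (b).

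Finally, let $x$ be an $S$-equilibrium with prices $p$. If $p=0$, then $g(x)\in N(x)$. Otherwise we scale (3.4) so that $e'v=1$, and multiply (2.2) by $r_i/(1+r_i)$. This gives (2.3) with $\theta_i=r_i/(1+r_i)<1$. ∎

A weight in (3.4) can vanish only if $A_iv=0$. If each player's vectors $a_{i1},\dots,a_{ik}$ lie in an open half-space, the weights are therefore positive, and the normalization is exactly Rosen's.

The same is true if all $m_i=1$ and no minor of $A$ vanishes. In that case the players with $A_iv=0$ are fewer than the elements of $\operatorname{supp}v$, and their rows, restricted to that support, are independent. We may therefore change $v$ slightly within its support so that $A_iv=\epsilon A_iS_ip$ for these players. The signs of the other $A_iv$ are unchanged.

In general zero weights cannot be avoided. Take three scalar players, with

$$A_1=(1,-1),\quad A_2=(-1,1),\quad A_3=(1,1),$$

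and let $s_{11}=s_{22}=2$, all other shares being one. These shares are admissible by Theorem 7 below. With $X_i=[-1,1]$, $b=0$ and $\varphi_i=x_i$, the origin is an $S$-equilibrium with $p=e$. Positive weights would require both $v_1>v_2$ and $v_2>v_1$.

Theorem 2 also shows why the difficulty does not appear in the simplest models. Suppose that $k=1$, or that each player has a scalar strategy and coefficients of one sign. For each $i$ the numbers $y_i'a_{ij}$ then have a common sign. The second part of (3.3) makes them nonnegative for $j\in\operatorname{supp}p$, contrary to the first part. In these cases all shares are admissible.

To finish this section we consider nonlinear constraints $h_j(x)=b_j-\psi_j(x)\ge0$, where the $\psi_j$ are fixed, convex and continuously differentiable on $E^m$. The $X_i$ may now be any nonempty compact convex sets, and the shares may be positive continuous functions of $x$. Strict feasibility is assumed as before. We put $a_j(x)=\nabla\psi_j(x)$ in (2.2) and (3.3).

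**Theorem 3**

*If there is no blocked trade at any point, then every such game has an $S$-equilibrium. If there is a strictly blocked trade at some point, then some such game has none.*

Proof:

For the first part we use the Lemma as in Theorem 2. In alternative (ii) we have $h_j(x)\le0<h_j(\bar x)$ for $j\in\operatorname{supp}v$. Convexity gives $a_j(x)'(\bar x-x)<0$, so there would again be a blocked trade.

For the second part, choose a strictly blocked trade at the given point $x^*$ with $|I|+|J|$ least. The proof of (3.5) again gives a $v\ge0$ with $Bv<0$. Since now $Cp>0$, it also shows that no nonzero $q\ge0$ has $Cq\le0$.

We use the game (2.4) with $z=-y$, translated to $x^*$, and with $b_j=\psi_j(x^*)+\epsilon$ for $j\in\operatorname{supp}v$. By convexity (2.5) still holds, so $R$ shrinks to $x^*$ as $\epsilon\to0$. For small $\epsilon$, an $S$-equilibrium $x$ would have prices $q\ne0$, supported in $J$, with $z_i'A_i(x)S_i(x)q>0$ for all $i\in I$. If this happened for arbitrarily small $\epsilon$, a limit point of $q/e'q$ would satisfy $Cq\le0$, which is impossible. ∎

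Theorem 3 leaves undecided the nonlinear case in which blocked trades exist but none is strict.

## 4. Uniqueness of the Normalization.

We return to linear constraints, and give conditions under which constant positive weights are forced. The hypothesis of the first result holds for almost every $A$ when each player controls at least two variables.

**Theorem 4**

*Suppose that for each $i$ the vectors $a_{i1},\dots,a_{ik}$ are pairwise linearly independent. Then $S$ is admissible if and only if it has rank one.*

Proof:

If $s_{ij}=c_j/r_i$, then (3.4) holds with $v_j=c_jp_j$.

Otherwise we may number the players and constraints so that $s^1=(s_{11},s_{12})$ and $s^2=(s_{21},s_{22})$ are independent. Choose $\zeta\in E^2$ with $\zeta's^1>0>\zeta's^2$. By hypothesis there are $y_1$ and $y_2$ with

$$(y_1'a_{11},\,y_1'a_{12})=\zeta-\epsilon e,\qquad (y_2'a_{21},\,y_2'a_{22})=-\zeta. \tag{4.1}$$

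Let the other $y_i$ be zero, and let $p=(1,1,0,\dots,0)$. For small $\epsilon>0$ this is a strictly blocked trade. ∎

Since the trade is strictly blocked, Theorem 3 gives a nonlinear version. If the independence hypothesis holds at a dense set of points, then continuous shares guarantee existence if and only if $S(x)$ has rank one for every $x$.

One might hope to recover existence by prescribing only a range of shares for each constraint. Let $Q_1,\dots,Q_k$ be polyhedral cones in $E^n$ whose nonzero elements are positive. Let $U$ consist of the matrices whose $j$th column lies in $Q_j$ for every $j$.

**Theorem 5**

*If every $A_i$ has rank $k$, then this cone $U$ is admissible if and only if the $Q_j$ have a common nonzero element.*

Proof:

A common nonzero element $\lambda$ permits the shares $s_{ij}=\lambda_i$, which have rank one and are admissible.

If there is no such element, then $U$ is disjoint from the polytope of matrices with rows $u_i=\lambda_ie$, where $\lambda\ge0$ and $\sum_i\lambda_i=1$. Strict separation gives vectors $\zeta_i\in E^k$ with $\zeta_i'e>0$ for every $i$, and $\sum_i\zeta_i'u_i\le0$ on $U$. By the rank assumption we may write $\zeta_i=A_i'z_i$. Then $z$ and $v=e$ violate condition (c) of Theorem 1. ∎

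It is also natural to let the shares depend on how much each player contributes to the constraint. A *sharing rule* is any function which assigns to each nonzero $a=(a^1,\dots,a^n)\in E^m$ a positive vector $\sigma(a)\in E^n$. No continuity or measurability is assumed. The rule is admissible if the shares $s_{ij}=\sigma_i(a_j)$ are admissible for every finite list of nonzero vectors $a_1,\dots,a_k$. The share of a player with $a^i=0$ has no effect.

**Theorem 6**

*Let $n\ge3$, with any dimensions $m_i\ge1$. A sharing rule is admissible if and only if there is a fixed $r>0$ such that, for each $a$, the product $r_i\sigma_i(a)$ is the same for all players with $a^i\ne0$.*

Proof:

Such a rule gives the same charges as shares of rank one, and so it is admissible.

Conversely, let $\sigma$ be admissible. Fix nonzero vectors $\xi_i\in E^{m_i}$, and for each $a$ define $\alpha\in E^n$ by $\alpha_i=\xi_i'a^i$. Every nonzero $\alpha$ arises in this way.

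Let $t>0$ in $E^n$ and $y_i=t_i\xi_i$. Take finitely many constraints with $\alpha't<0$. No prices on these constraints block $y$. By Ville's theorem there is therefore an $\omega$ in the unit simplex with $\sum_i\omega_i\sigma_i(a)\alpha_i<0$ for each of them. By compactness a single vector $\omega^-(t)$ satisfies the weak inequality for all such constraints. The same argument applied to $-y$ gives a vector $\omega^+(t)$ in the simplex. Thus for every $a$,

$$\begin{aligned}\alpha't<0&\ \Longrightarrow\ \sum_i\omega_i^-(t)\sigma_i(a)\alpha_i\le0,\\ \alpha't>0&\ \Longrightarrow\ \sum_i\omega_i^+(t)\sigma_i(a)\alpha_i\ge0.\end{aligned} \tag{4.2}$$

We next determine $\omega^\pm$. For $i\ne l$ and $\rho>0$, choose $a$ with $\alpha_i=1$, $\alpha_l=-\rho$ and all other components of $\alpha$ zero. With $F=\rho\,\sigma_l(a)/\sigma_i(a)$, (4.2) gives

$$\omega_i^-\le F\omega_l^-\ \text{ if }t_i/t_l<\rho,\qquad \omega_i^+\ge F\omega_l^+\ \text{ if }t_i/t_l>\rho. \tag{4.3}$$

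If one component of $\omega^-$ or of $\omega^+$ vanished, (4.3) would make all its components vanish. Both vectors are therefore positive.

Put $q^\pm(t)=\omega_i^\pm(t)/\omega_l^\pm(t)$, and suppose that $t_i/t_l<\bar t_i/\bar t_l$. Then (4.3) gives $q^-(t)\le q^+(\bar t)$. Interchanging $i$ and $l$ gives $q^+(t)\le q^-(\bar t)$. By inserting a third point whose ratio lies between the two, we conclude that

$$\max\{q^-(t),q^+(t)\}\le\min\{q^-(\bar t),q^+(\bar t)\}.$$

It follows that the function

$$f_{il}(\rho)=\sup\{q^\pm(t)\mid t_i/t_l<\rho\}$$

is positive, finite, nondecreasing and continuous from the left. Moreover, $q^\pm(t)=f_{il}(t_i/t_l)$ whenever $t_i/t_l$ is a point of continuity.

For distinct $i,l<n$ we therefore have

$$f_{il}(\rho)\,f_{ln}(\tau)=f_{in}(\rho\tau) \tag{4.4}$$

whenever the three arguments are points of continuity. There are only countably many discontinuities, so by left continuity (4.4) holds for all $\rho,\tau>0$.

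On taking logarithms (4.4) becomes Pexider's equation, whose monotone solutions are affine with a common slope. Hence $f_{in}(\rho)=r_i\rho^\kappa$ for $i<n$, with $r_i>0$ and a common $\kappa\ge0$. With $r_n=1$, both $\omega^-(t)$ and $\omega^+(t)$ are proportional to $(r_1t_1^\kappa,\dots,r_nt_n^\kappa)$. Continuity in $t$ and (4.2) now give

$$t>0,\ \alpha't=0\quad\Longrightarrow\quad\sum_ir_i\sigma_i(a)\alpha_it_i^\kappa=0. \tag{4.5}$$

For $\alpha=(1,1,-1,0,\dots,0)$, (4.5) says that $(t_1+t_2)^\kappa$ is a linear combination of $t_1^\kappa$ and $t_2^\kappa$. Its mixed derivative then vanishes, so $\kappa$ is 0 or 1.

Suppose that $\kappa=0$, and take two constraints with $\alpha=(1,-2,0,\dots,0)$ and $\alpha=(-2,1,0,\dots,0)$. By (4.5), their vectors $(\sigma_i(a)\alpha_i)$ are a positive and a negative multiple of $(1/r_1,-1/r_2,0,\dots,0)$. A positive combination of them vanishes, and its coefficients are prices which block $y=(\xi_1,\dots,\xi_n)$. This is impossible, so $\kappa=1$.

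If $\alpha$ has components of both signs, the positive solutions of $\alpha't=0$ span a hyperplane. Then (4.5) shows that $r_i\sigma_i(a)$ is the same for all $i$ with $\alpha_i\ne0$.

It remains to remove the dependence of $r$ on the $\xi_i$. Fix $c\in E^m$ with every $c^i\ne0$. Let $a$ have two nonzero blocks $a^i$ and $a^l$, since otherwise there is nothing to prove. For each player choose his vector $\xi$ so that it is orthogonal neither to his block of $c$ nor to his block of $a$, if the latter is nonzero. Choose the signs of $\xi_i$ and $\xi_l$ so that $\alpha_i>0>\alpha_l$. Choose the sign for a third player so that the numbers $\xi_1'c^1,\dots,\xi_n'c^n$ also include both signs.

The preceding paragraph now applies to both $a$ and $c$. It shows that the quotient of the shares $\sigma(a)$ and $\sigma(c)$ is the same for all players whose block of $a$ is nonzero. The reciprocals of the components of $\sigma(c)$ are the required weights. ∎

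## 5. Determination of Admissible Shares.

We now take every $m_i=1$, so that $A$ is an $n\times k$ matrix. We let $D$ be the matrix with elements $d_{ij}=s_{ij}a_{ij}$. For a given $A$ there may be admissible shares of rank greater than one. With two constraints, the condition is that the shares respect the order of the rates at which the players can exchange one constraint for the other.

**Theorem 7**

*Let all $m_i=1$ and $k=2$. For the players with $a_{i1}a_{i2}<0$, put $\rho_i=|a_{i1}/a_{i2}|$ and $\bar\rho_i=|d_{i1}/d_{i2}|$. Then $S$ is admissible if and only if $\rho_i<\rho_l$ implies $\bar\rho_i<\bar\rho_l$.*

Proof:

We use condition (c) of Theorem 2. If $p$ has a single positive component we may take $v=p$. Otherwise we may assume that $p=(1,t)$ with $t>0$. We write $\tau=v_2/v_1\in[0,\infty]$.

For a player with $a_{i1}a_{i2}\ge0$, (3.4) can be solved for $r_i\ge0$ whatever $\tau$ may be. For any other player it can be solved exactly when

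$$t\ge\bar\rho_i\ \Longrightarrow\ \tau\ge\rho_i,\qquad t\le\bar\rho_i\ \Longrightarrow\ \tau\le\rho_i.$$

A suitable $\tau$ exists for every $t$ if and only if $\bar\rho_l\le\bar\rho_i$ implies $\rho_l\le\rho_i$. This is the stated condition. ∎

In the example (3.2) we have $\rho=(2,1/2)$ and $\bar\rho=(2/3,3/2)$, so the order is reversed.

We next allow any number of two-sided constraints $b_j^-\le a_j'x\le b_j^+$, with the same shares on both sides. In the earlier notation the coefficients are $[A,-A]$ and the shares are $[S,S]$. We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$.

**Theorem 8**

*For scalar strategies and two-sided constraints, $S$ is admissible if and only if, for all square submatrices,*

$$\det A_{IJ}\ne0\quad\Longrightarrow\quad\det A_{IJ}\,\det D_{IJ}>0. \tag{5.1}$$

Proof:

No move relaxes both sides of a constraint. A blocked trade is therefore described by $y\in E^n$ and a nonzero $p\in E^k$, of arbitrary signs, such that

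$$p_j(A'y)_j<0\ \text{ if }p_j\ne0,\qquad y_i(Dp)_i\ge0\ \text{ for all }i. \tag{5.2}$$

Suppose that (5.1) fails for $I$ and $J$. Then $D_{IJ}A_{IJ}'$ has a nonpositive determinant, and so it has a real eigenvalue $-\lambda\le0$. Let $y$ be a corresponding eigenvector and let $p=-A_{IJ}'y$, which is nonzero. Then $D_{IJ}p=\lambda y$. When $y$ and $p$ are extended by zeros they satisfy (5.2).

Conversely, suppose that (5.1) holds and that (5.2) has a solution. Choose one with $I=\operatorname{supp}y$ as small as possible, and let $J=\operatorname{supp}p$. The rows of $A_{IJ}$ are independent. Otherwise we could add to $y$ a multiple of a null vector of $A_{IJ}'$, so as to annul one component without reversing any sign, and (5.2) would still hold.

We restrict $y$ and $p$ to their supports. By (5.2) there are a positive diagonal matrix $M$ and a nonnegative diagonal matrix $\Lambda$ with $p=-MA_{IJ}'y$ and $D_{IJ}p=\Lambda y$. Hence

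$$(\Lambda+D_{IJ}MA_{IJ}')\,y=0. \tag{5.3}$$

By the Cauchy-Binet formula, (5.1) and the independence of the rows, every principal minor of $D_{IJ}MA_{IJ}'$ is positive. Expanding in the elements of $\Lambda$ shows that the matrix in (5.3) has a positive determinant. Thus $y=0$, which contradicts (5.2). ∎

The rule $\sigma_i(a)=|a^i|$ for $a^i\ne0$ makes each share proportional to the player's coefficient. It gives $d_{ij}=a_{ij}|a_{ij}|$, which preserves the signs of all minors of orders one and two. One side of a two-sided constraint can always be made inactive. By Theorem 8 this rule therefore guarantees existence for two scalar players with any number of constraints, and for any number of scalar players with two constraints. In particular, the assumption $n\ge3$ in Theorem 6 cannot simply be dropped.

Our last result shows that no simple description of the admissible shares should be expected in general.

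**Theorem 9**

*Consider scalar strategies and two-sided constraints.*

*(a) For rational $A$ and $S$, with $n$ and $k$ part of the input, deciding admissibility is coNP-complete.*

*(b) Let $V$ be any nonempty set defined by a finite system of strict polynomial inequalities with integer coefficients. There is a matrix $A$ with three columns whose set of admissible share matrices is homotopy equivalent to $V$.*

Proof:

(a) A violation of (5.1) is a certificate of inadmissibility. For hardness we use Khachiyan's theorem [9] that it is NP-complete to decide whether a list of rational vectors in $E^k$ contains $k$ dependent ones.

We may assume that the first $k$ vectors are independent, and take them as a basis. The question is then whether the matrix $D$, whose rows are the remaining vectors, has a vanishing minor. We may assume that its elements are nonzero integers.

Let $H$ be an integer multiple of the Cauchy matrix $(1/(i+j))$, chosen to have integer elements. None of its minors vanishes. Every minor of $D+\epsilon H$ is therefore a nonzero integer polynomial in $\epsilon$. The coefficients have a computable bound $L$ with polynomially many digits. At $\epsilon=1/(2L+1)$ each of these polynomials has the sign of its lowest nonzero coefficient.

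Put $A=D+\epsilon H$ and $s_{ij}=d_{ij}/a_{ij}>0$. No minor of $A$ vanishes, and each agrees in sign with the corresponding minor of $D$ whenever the latter is nonzero. By Theorem 8, $S$ is admissible exactly when no minor of $D$ vanishes.

(b) By Mnëv's universality theorem [11] (see also [1, Section 8.6]), $V$ is homotopy equivalent to the realization space of a uniform oriented matroid of rank three. We fix three of its vectors as the unit vectors. This space is then the set of $n\times3$ matrices $D$ whose minors have the same signs as those of a certain matrix $A$ with no zero minor. By Theorem 8, the map $s_{ij}=d_{ij}/a_{ij}$ is a homeomorphism from this set onto the set of admissible shares. ∎

The positive matrices of rank one form a connected set. Taking $V$ disconnected, we obtain shares which guarantee existence but cannot be deformed into Rosen's without passing through shares which do not.
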